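# Clustering Is Hard Even When the Objective Is the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering objective is usually a stand-in for the error with respect to an unknown target clustering. Balcan, Blum and Gupta showed that for $k$-median, $k$-means and min-sum, the target can be recovered efficiently once the stand-in is assumed to be a good one. This raises the question of whether some assumption of this kind suffices for every objective that is a sum of local terms.

We show that even the strongest one does not. For every $\epsilon>0$ there are objectives of constant arity whose value on *every* clustering equals that clustering's error up to $\pm\epsilon$, and for which no efficient algorithm does noticeably better than a trivial clustering. The result holds unless NP has randomized quasi-polynomial time algorithms. More generally, suppose the objective is uniformly close to a fixed polynomial in the confusion matrix. We prove a dichotomy: recovery is tractable exactly when this polynomial has a nonzero quadratic part at the clusterings that are *independent* of the target.

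The main ingredient is a worst-case analogue of Feige's random 3XOR hypothesis: Håstad's optimal gap for three-variable parity equations holds on quasirandom hypergraphs. Along the way we show that decoding a binary linear code within any fixed fraction of its minimum distance is NP-hard under randomized reductions.

## 1 Introduction

Most clustering objectives are hard to optimize, and a large literature seeks assumptions under which this hardness stops mattering. Balcan, Blum and Gupta [BBG09] proposed one that is already implicit in using an objective at all. An instance has the *$(c,\epsilon)$-property* if every $c$-approximate solution misclassifies at most an $\epsilon$ fraction of the points. For $k$-median and $k$-means and any constant $c>1$, they found clusterings of error $O(\epsilon)$ in polynomial time. They asked how far the approach extends to other objectives [BBG09, BBG13].

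Their algorithms use two things: the agreement between objective and error, and the geometry of pairwise distances. One might hope that the first is the real reason for tractability. The objectives produced by hardness reductions have complicated landscapes, while an objective that faithfully tracks the error has a single funnel leading to the target. On this view, clustering should be hard only when the objective is a poor guide to the truth.

We test this view against the strongest assumption of its kind. Suppose that the value of *every* clustering is, up to $\pm\epsilon$, a known polynomial $G$ in its confusion matrix with the target. We call $G$ the *profile*. It is *curved* if its second-order part is nonzero at some clustering independent of the target, and *flat* otherwise. For any constant number $k$ of equal-sized clusters we prove the following.

- If $G$ is curved, a clustering of error $O(\epsilon+1/n)$ can be found in polynomial time (Theorem 4).
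- If $G$ is flat, then for all constants $\epsilon,\delta>0$ it is hard to find a clustering of error at most $1-1/k-\delta$ (Theorem 5). Every clustering has error at most $1-1/k$.
- This hardness holds even if the objective equals the error itself up to $\pm\epsilon$ (Corollary 6).

The $(c,\epsilon)$-property constrains an objective near its best solutions. For the objectives studied here, tractability is instead decided near the worst ones.

The lower bounds rest on a result about parity equations (Theorem 3). Given equations $\sigma(u)+\sigma(v)+\sigma(w)=b$ over $\mathbb F_2$, it is hard to tell whether a $1-\epsilon$ fraction or at most a $1/2+\epsilon$ fraction can be satisfied, *even when in both cases any three sets of variables span the same share of equations as in a random instance*, up to $\pm\epsilon$. A nearly satisfiable instance of this kind has the same value on every assignment as a planted random instance, up to $O(\epsilon)$. The first step of the proof shows that unique decoding of linear codes is NP-hard (Theorem 8).

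Apart from Theorem 8, our reductions take quasi-polynomial time, meaning $2^{\mathrm{polylog}\,n}$. The hard objectives have terms involving three or more points. In particular, we do not settle the question of [BBG13] about sparsest cut.

### 1.1 Related Work

**Work on stable instances:** Algorithms under the $(c,\epsilon)$-property and related conditions appear in [BBG09, BB09, ABS10, BL12]. The thesis that clustering is difficult only when it does not matter is advanced in [DLS12] and examined critically in [BD15]. On the negative side, strong PCPs give hard instances whose cost grows at least linearly with the distance from a unique solution [FKS19, Par21]. This determines the cost only up to a constant factor. The hardness of finding a string correlated with an NP witness is studied in [KS99].

**Work on quasirandom constraints:** Håstad [Hås01] proved the optimal gap for parity equations without a structural promise. Feige [Fei02] conjectured that random instances are hard to refute, and derived inapproximability results from their quasirandomness. The closest worst-case result we know is Khot's quasi-random PCP [Kho06]. It uses a large constant number of queries and a subexponential reduction, and by design its queries are quasirandom only on unsatisfiable inputs. We need quasirandomness on satisfiable inputs, since those are the ones with a target. Stronger, spectral forms of hypergraph expansion make such problems easy [AJT19].

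**Work on decoding:** Dumer, Micciancio and Sudan [DMS03] proved that decoding is hard at any radius $(1/2+\epsilon)\Delta$, where $\Delta$ is the minimum distance. We know of no earlier NP-hardness result at a fixed fraction of $\Delta$ below one half.

**Techniques that we borrow:** Section 4 iterates the distinction between rank one and higher rank used by Austrin and Khot [AK14]. From [Ope26] we take the idea of encoding a table by matrix minors, so that rank-one directions give parity checks with rapidly mixing pairs. We use no result of that preprint. Sums of independent equations appear in Chan's work [Cha16]. Our use of the small influence of one coordinate among many is in the spirit of [FK00]. Theorem 4 adapts the Grothendieck-inequality argument of Guédon and Vershynin [GV16].

## 2 Definitions and Preliminaries

Fix $k\ge2$. We are given a set $S$ of $n$ points, with an unknown target clustering $(C_1^*,\dots,C_k^*)$ into sets of size $n/k$. A clustering $\mathcal C=(C_1,\dots,C_k)$ gives each point a label in $[k]$. Its *confusion matrix* and its *error* are
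$$A(\mathcal C)_{ij}=\frac{|C_i^*\cap C_j|}{n},\qquad \mathrm{err}(\mathcal C)=1-\max_{\pi}\sum_iA(\mathcal C)_{i\pi(i)},$$
where $\pi$ ranges over the permutations of $[k]$.

An *objective of arity $d$* is an explicitly given sum $\Phi$ of rational-valued terms, each depending on the labels of at most $d$ points. Min-sum and correlation clustering have arity 2. A *profile* is a rational polynomial $G$ in the entries of a $k\times k$ matrix that is invariant under permuting the rows.

**Property 1 (The $(G,\epsilon)$-proxy property)** *An objective $\Phi$ is a $(G,\epsilon)$-proxy for the target if $|\Phi(\mathcal C)-G(A(\mathcal C))|\le\epsilon$ for every clustering $\mathcal C$.*

Uniform control of this kind implies the assumption of [BBG09] for all approximation factors at once.

**Fact 2** *If $|\Phi(\mathcal C)-\mathrm{err}(\mathcal C)|\le\epsilon$ for all $\mathcal C$, then $\Phi+\epsilon$ is nonnegative and has the $(c,2c\epsilon)$-property for every $c\ge1$.*

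**Proof:** We have $\mathrm{err}\le\Phi+\epsilon$ everywhere, and $\Phi+\epsilon\le2\epsilon$ at the target. ■

Let $p$ be the vector of column sums of a confusion matrix $A$, and put $A^p_{ij}=p_j/k$. This is the confusion matrix of a clustering with the same cluster sizes that is independent of the target. The difference $B=A-A^p$ lies in the space $\mathcal B$ of matrices with zero row and column sums. Expand
$$G(A^p+B)=G(A^p)+G_1(p,B)+G_2(p,B)+\cdots,\tag{2.1}$$
where $G_j$ is homogeneous of degree $j$ in $B$. The term $G_1$ vanishes on $\mathcal B$, because the row permutations of any $B\in\mathcal B$ average to zero. We call $G$ *flat* if $G_2(p,B)=0$ for all probability vectors $p$ and all $B\in\mathcal B$, and *curved* otherwise.

Our reductions start from a system $Q$ of quadratic equations over $\mathbb F_2$, of size $n_0$. We call $Q$ *unambiguous* if it has at most one solution. By [VV86] and the usual encoding of gates as quadratic equations, there is a randomized polynomial-time map from formulas to quadratic systems with two properties. An unsatisfiable formula always gives a system with no solution. A satisfiable formula gives a system with exactly one solution with inverse polynomial probability. By padding, we may assume that $n_0$ is large.

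### 2.1 Two Natural Attempts, and Where They Stop

- We could let the target encode the solution of $Q$ in a list-decodable code, as in [KS99]. An objective could then list-decode a clustering, look for the solution, and report the error. But this objective reads the whole clustering. The difficulty lies in doing the same with terms of constant arity.

- We could use an existing PCP with optimal parameters. But its local structure is visible in the objective. In Håstad's instances, for example, two variables of every equation lie in the same table. The hypergraph is therefore far from quasirandom. Random equations cannot be added to repair this, since their right-hand sides depend on the unknown solution.

### 2.2 Relationship to Random Instances

A *parity system* on a set $U$ is a distribution on equations $(u,v,w;b)$, each asking that $\sigma(u)+\sigma(v)+\sigma(w)=b$ over $\mathbb F_2$. The *homogeneous version* of a system of linear equations has all right-hand sides set to zero. For real functions on $U$, write
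$$\Lambda(f_1,f_2,f_3)=\mathbb E\big[(-1)^bf_1(u)f_2(v)f_3(w)\big],\qquad\langle f,g\rangle=\mathbb E_{u\in U}f(u)g(u).$$
We prove the following in Sections 4 and 5.

**Theorem 3 (Quasirandom parity systems)** *Fix $\epsilon>0$ and an integer $s\ge1$. A deterministic quasi-polynomial time algorithm maps $Q$ to a parity system on a set $U$, in which each of $u,v,w$ is uniform, and to permutations $\pi_a$ of $U$ for $a\in\mathbb F_2^s\setminus\{0\}$. If $Q$ is unambiguous, then for all $f_1,f_2,f_3:U\to[-1,1]$:*

*(a) $|\mathbb E[f_1(u)f_2(v)f_3(w)]-\mathbb Ef_1\,\mathbb Ef_2\,\mathbb Ef_3|\le\epsilon$.*

*(b) If $Q$ has no solution, then $|\Lambda(f_1,f_2,f_3)|\le\epsilon$.*

*(c) If $Q$ has a solution, then some $\sigma^*:U\to\mathbb F_2$ violates at most an $\epsilon$ fraction of the equations. Moreover, $\sigma^*(\pi_au)=a\cdot X(u)$ for some $X:U\to\mathbb F_2^s$ and all $a\ne0$ and $u$.*

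The permutations are needed only for $k>2$. By Hoeffding's inequality and a union bound over sign functions, a sample of $O(|U|/\epsilon^2)$ equations retains (a)–(c) with $2\epsilon$, with high probability. So the instances can be taken unweighted and of constant density, as in [Fei02].

In case (c), put $x=(-1)^{\sigma^*}$. Then $(-1)^b=x(u)x(v)x(w)$ with probability at least $1-\epsilon$. Applying (a) to the functions $xf_i$ gives
$$\big|\Lambda(f_1,f_2,f_3)-\langle x,f_1\rangle\langle x,f_2\rangle\langle x,f_3\rangle\big|\le3\epsilon.\tag{2.2}$$

## 3 The Clustering Problem

We give the algorithm for curved profiles in Section 3.1. In Section 3.2 we derive hardness for all other profiles from Theorem 3. Constants in $O(\cdot)$ may depend on $k$, $G$ and the arity.

### 3.1 An Algorithm for Curved Profiles

**Theorem 4 (Curved profiles)** *Fix a curved profile $G$ and an arity $d$. Given a $(G,\epsilon)$-proxy of arity $d$, we can find a clustering of error $O(\epsilon+1/n)$ in polynomial time.*

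**Proof:** Put $\epsilon'=\epsilon+1/n$. Let $J_{uv}$ be 1 if $u,v$ lie in the same target cluster, and 0 otherwise. We first estimate $J$.

Choose a rational probability vector $p$ with positive entries such that $G_2(p,\cdot)$ is nonzero on $\mathcal B$. Write $B_i$ for the rows of $B$. By row symmetry,
$$G_2(p,B)=\sum_iq_1(B_i,B_i)+\sum_{i\ne i'}q_2(B_i,B_{i'})$$
for some bilinear forms $q_1,q_2$. Since $\sum_iB_i=0$, this equals $\sum_i(q_1-q_2)(B_i,B_i)$. So there is a rational vector $w$ with zero sum such that $G_2(p,aw^\top)=c_0\|a\|^2$ for all $a$ with zero sum, where $c_0\neq0$. Scale $w$ so that $p\pm w\ge0$.

For $z\in[-1,1]^S$ with mean $\bar z$, label each point $v$ independently from the distribution $p+\frac12(z_v-\bar z)w$. The expected value of $\Phi$ is a polynomial $\Psi(z)$ of degree at most $d$, which we can compute. The expected confusion matrix is $A^p+aw^\top$, where $a_i=(\bar z_i-\bar z)/2k$ and $\bar z_i$ is the mean of $z$ on $C_i^*$. The entries of the confusion matrix have variance $O(1/n)$, so
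$$\Psi(z)=G(A^p+aw^\top)+O(\epsilon').$$

Replace $z$ by $\tau z$ for $\tau\in[-1,1]$. A polynomial in $\tau$ of bounded degree that is $O(\epsilon')$ on this interval has coefficients $O(\epsilon')$. Hence the quadratic part of $\Psi$ is $c_0\|a\|^2+O(\epsilon')$. Since $4\|a\|^2=z^\top Jz/n^2-\bar z^2/k$, we obtain a symmetric matrix $W$ with $|z^\top(W-J)z|=O(\epsilon'n^2)$ on the whole cube.

By polarization and Grothendieck's inequality, $|\sum_{u,v}(W-J)_{uv}Y_{uv}|=O(\epsilon'n^2)$ for every positive semidefinite $Y$ with entries in $[0,1]$. Among such matrices, find $Y$ maximizing $\sum(2W_{uv}-1)Y_{uv}$ up to an additive 1. As $J$ is feasible, the entrywise $\ell_1$ distance satisfies
$$\|J-Y\|_1=\sum_{u,v}(2J_{uv}-1)(J_{uv}-Y_{uv})=O(\epsilon'n^2).$$

For each choice of $k$ pivot points, assign every $v$ to the pivot $u$ with largest $Y_{uv}$. Output the candidate whose same-cluster matrix $J'$ minimizes $\|J'-Y\|_1$.

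Each target cluster has a point whose rows in $J$ and $Y$ differ by $O(\epsilon'n)$. With these points as pivots, each misassigned point contributes at least 1 to the total difference, so that candidate has error $O(\epsilon')$. The output therefore has $\|J'-J\|_1=O(\epsilon'n^2)$. Averaging over rows again, each target cluster differs from some output cluster in $O(\epsilon'n)$ points. These output clusters are distinct when $\epsilon'$ is small, and otherwise the bound is trivial. ■

### 3.2 Hardness for Flat Profiles

**Theorem 5 (Flat profiles)** *Fix a flat profile $G$ and $\epsilon,\delta>0$. Suppose that a randomized quasi-polynomial time algorithm, given any $(G,\epsilon)$-proxy of arity $\deg G$, finds a clustering of error at most $1-1/k-\delta$ with probability at least $1/2$. Then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,n})$.*

**Proof:** Choose $s$ large and then $\epsilon_0$ small, and apply Theorem 3 with these parameters. Suppose first that $Q$ has exactly one solution, and let $x=(-1)^{\sigma^*}$.

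*Products of three or more overlaps.* Define $(f*g)(w)=\mathbb E[(-1)^bf(u)g(v)\mid w]$. Given $f_1,\dots,f_j:U\to[-1,1]$ with $j\ge3$, set
$$g_1=f_1,\qquad g_i=g_{i-1}*f_i,\qquad\Lambda_j(f_1,\dots,f_j)=\Lambda(g_{j-2},f_{j-1},f_j).$$
This is an explicit $j$-linear form. We have $|g_i|\le1$ and $\langle x,g_i\rangle=\Lambda(g_{i-1},f_i,x)$, so repeated use of (2.2) gives
$$\Big|\Lambda_j(f_1,\dots,f_j)-\prod_{i}\langle x,f_i\rangle\Big|\le3j\epsilon_0.\tag{3.1}$$

*The points.* Let $S$ consist of all pairs $(u,\psi)$, where $u\in U$ and $\psi:\mathbb F_2^s\to[k]$ has fibers whose sizes differ by at most one. The target label of $(u,\psi)$ is $\psi(X(u))$. By symmetry, the target clusters have equal sizes.

Let $\hat\psi_i(a)$ be the Fourier coefficients of the indicator of $\psi^{-1}(i)$, so that $|\hat\psi_i(0)-1/k|\le2^{-s}$. For a clustering $\mathcal C$ and $a\neq0$, define $f_{aij}:U\to[-1,1]$ by
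$$f_{aij}(\pi_au)=\mathbb E_\psi\big[\hat\psi_i(a)\,\mathbf 1[(u,\psi)\in C_j]\big].$$
Each value of $f_{aij}$ is a known objective of arity 1. Now
$$B_{ij}=\mathbb E_{u,\psi}\big[(\mathbf 1[\psi(X(u))=i]-1/k)\,\mathbf 1[(u,\psi)\in C_j]\big].$$
Expanding the first indicator and using $(-1)^{a\cdot X(u)}=x(\pi_au)$, we get
$$\Big|B_{ij}-\sum_{a\ne0}\langle x,f_{aij}\rangle\Big|\le2^{-s}.\tag{3.2}$$

*The objective.* Since $G$ is flat, we may omit $G_1$ and $G_2$ from (2.1). In the remaining terms, replace each $B_{ij}$ by the sum in (3.2) and expand. Every resulting product of overlaps has at least three factors, and we replace it by the corresponding form in (3.1).

Each $p_j$ is itself an objective of arity 1. So the result is an objective $\Phi$ of arity $\deg G$, computed without knowledge of $x$. It differs from $G(A(\mathcal C))$ by $O(2^{-s}+2^{s\deg G}\epsilon_0)\le\epsilon$.

*The decision.* Run the assumed algorithm on $\Phi$ for its allotted time. For its output $\mathcal C$, accept if $|\Lambda(f,f,f)|>\epsilon_0$ for some $f=f_{aij}$.

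If $\mathcal C$ has error at most $1-1/k-\delta$, then some $B_{ij}\ge\delta/k$. By (3.2), some $\langle x,f_{aij}\rangle$ is at least $2^{-s}(\delta/k-2^{-s})$. For large $s$ and small $\epsilon_0$, (2.2) shows that we accept. If instead $Q$ has no solution, we never accept, by Theorem 3(b). Repeating the reduction of [VV86] polynomially many times now decides satisfiability with one-sided error. ■

For a concrete example, take $k=2$ and $s=1$, and let $f(u)$ be half the difference between the $\pm1$ labels of the two points over $u$. Then $\Phi=(1-\Lambda_4(f,f,f,f))/2$ is the fraction of violated constraints in a system of four-point parity constraints. It equals $(1-(1-2\,\mathrm{err})^4)/2$ up to an arbitrarily small constant.

Flat profiles can also approximate the error itself.

**Corollary 6** *For all $k\ge2$ and $\epsilon,\delta>0$ there is an arity $d$ for which the conclusion of Theorem 5 holds even if the algorithm need only succeed when $|\Phi(\mathcal C)-\mathrm{err}(\mathcal C)|\le\epsilon$ for every $\mathcal C$.*

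**Proof:** The error is a continuous, row-symmetric function of $A$. By the Weierstrass theorem and averaging over row permutations, some profile $G'$ approximates it within $\epsilon/3$. Regard $p$ and $B$ as linear functions of $A$, and put
$$G(A)=G'(A^p)+\big(G'(A)-G'(A^p)\big)\big(1-(1-\|B\|_F^2)^N\big).$$
The second summand is $O(\|B\|_F^3)$, so $G$ is flat. On confusion matrices we have $\|B\|_F\le1$ and $G'(A)-G'(A^p)=O(\|B\|_F)$. Hence $|G-G'|\le\epsilon/3$ for large $N$. Apply Theorem 5 to $G$ and $\epsilon/3$. ■

The same proof applies to any continuous, row-symmetric measure of error, such as the variation of information.

## 4 The Unique Decoding Problem

Theorem 3 asks for linear equations that are nearly satisfiable, although their homogeneous version has no near-solutions other than those close to zero. We first achieve this with equations of unbounded length. The *weight* of a vector is its fraction of nonzero entries.

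**Lemma 7** *Let $t\ge2$, $\eta=2^{-t}$ and $K=\frac14(7/5)^{t/2}$. From an unambiguous $Q$ we can compute, in time $n_0^{O(t)}$, a linear system $He=h$ over $\mathbb F_2$ such that:*

*(a) every nonzero solution of $He=0$ has weight at least $K\eta$;*

*(b) if $Q$ has no solution, every solution of $He=h$ has weight at least $K\eta$;*

*(c) if $Q$ has a solution, some solution of $He=h$ has weight $\eta$.*

*The number $M$ of unknowns is a power of two, and there are between $1$ and $M+1$ equations.*

**Proof:** Let $\mathcal P_j$ be the space of $\mathbb F_2$-valued functions of degree at most $j$ in the variables $x_i$ of $Q$. Write the equations of $Q$ as $Q_i=0$. Call a linear functional $L:\mathcal P_t\to\mathbb F_2$ *admissible* if $L(Q_ig)=0$ for all $i$ and all $g\in\mathcal P_{t-2}$.

By [AGHP92] we can construct a list of linear forms, of length a power of two and polynomial in $n_0$, on which every nontrivial character has bias at most $1/10$. A random form from the list lies in a given subspace of codimension $j$ with probability at most $2^{-j}+1/10$. For $j=1$ the probability is at most $0.55$.

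Forms $\ell_1,\dots,\ell_j$ define $2^j$ *cells* $\{\ell_1=c_1,\dots,\ell_j=c_j\}$, which we identify with their indicator functions. The *word* of $L$ lists $L(E)$ for every $t$-tuple of forms from the list and each of its $2^t$ cells $E$.

The words of admissible functionals with $L(1)=0$ form a linear code. Those with $L(1)=1$ form a coset of this code, or the empty set. Let $He=h$ consist of parity checks describing the coset. If it is empty, use parity checks for the code together with the equation $0=1$. Evaluation at a solution of $Q$ is admissible and proves (c).

For (a) and (b), let $L$ be admissible, and draw $\ell_1,\dots,\ell_t$ independently from the list. Call a cell $E$ *live* if $L(E)=1$. Let $N_j$ count the live cells of $\ell_1,\dots,\ell_j$ that contain no solution of $Q$. It suffices to show $\mathbb EN_t\ge K$. One of the two halves of a live cell is live, so $N_j$ never decreases.

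*Growth.* Let $E$ be counted by $N_j$, where $j\le t-2$. For $g\in\mathcal P_2$ put $L_E(g)=L(Eg)$, and consider the bilinear form
$$D(\ell,\ell')=L_E(\ell\ell')+L_E(\ell)L_E(\ell').$$
Suppose $D=0$. Then $L_E$ is evaluation at the point $a$ with $a_i=L_E(x_i)$. By admissibility, $a$ solves $Q$. Also $E\cdot(\ell_i+c_i)=0$ for each condition defining $E$, so $a\in E$. This contradicts the choice of $E$.

Thus $D\ne0$, and $D(\ell_{j+1},\ell_{j+2})=1$ with probability at least $0.45^2>1/5$. The number of live quarters of $E$ is odd, and if exactly one is live then $D(\ell_{j+1},\ell_{j+2})=0$. So three are live with probability at least $1/5$, and
$$\mathbb EN_{j+2}\ge\tfrac75\,\mathbb EN_j.\tag{4.1}$$
In case (b) we have $N_0=1$, and the claim follows.

*Getting started in case (a).* Let $j\ge1$ be the least degree at which $L$ is nonzero. Then $L(\ell_1\cdots\ell_j)$ is a nonzero multilinear form. It is alternating, because $\ell^2=\ell$.

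For a nonzero alternating form in $i$ arguments, the first arguments that make it vanish identically form a subspace of codimension at least $i$. Revealing the forms one at a time, we find that $L(\ell_1\cdots\ell_j)=1$ with probability at least
$$\prod_{i=1}^j(0.9-2^{-i})\ge0.4\cdot0.65^{j-1}.$$
Each cell differs from $\ell_1\cdots\ell_j$ by a function of lower degree. In this event all $2^j$ cells are therefore live, and at most one contains a solution. Hence $\mathbb EN_j\ge0.4\cdot1.3^{j-1}\ge0.4\,(7/5)^{(j-1)/2}$. By (4.1), $\mathbb EN_t\ge0.4\,(7/5)^{t/2-1}\ge K$. ■

**Theorem 8 (Unique decoding)** *Fix $\alpha>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a nearest codeword, given a binary linear code and a word promised to lie within $\alpha$ times the minimum distance of the code.*

**Proof:** Take a constant $t$ with $K>\max(1,1/\alpha)$. If $He=h$ has at most one solution, Lemma 7 lets us decide $Q$ by linear algebra. Otherwise, decode an arbitrary solution in the code $\ker H$. If $Q$ has exactly one solution, the promise holds and we obtain a solution of $He=h$ of weight at most $\eta$. If $Q$ has none, no such vector exists. ■

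## 5 The Parity Problem

We now prove Theorem 3. In Section 5.1 we turn Lemma 7 into a parity system with a small gap, in which any *two* variables of an equation are nearly independent. In Section 5.2 we add many of its equations together and forget their order. This amplifies the gap and makes all three variables nearly independent.

### 5.1 A Base System with Mixing Pairs

Take $t=\lceil C\log\log n_0\rceil$ in Lemma 7, for a constant $C$ chosen below. Let $r=2\log_2(2M)=O(t\log n_0)$. Let $\mathbb F$ be the field of order $q=2^r$, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. Let $R=2^\ell$ be the least power of two that is at least $4(r+1)$. The group $\mathbb F^*$ acts on
$$Z=\mathbb F\times\mathbb F^{r\times r}$$
by multiplying the first coordinate. The following lemma is proved in Appendix A, using standard algebraic tests.

**Lemma 9** *In time $2^{\mathrm{poly}(r)}$ we can construct a distribution $\mathcal L$ on $\mathbb F_2$-linear equations in the variables $Z$. Each equation has $R$ slots, which are empty or hold one variable. For some $\gamma_0\le1$ with $\gamma_0=\Omega(K\eta/r^3)$:*

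*(a) every $\sigma:Z\to\mathbb F_2$ violates the homogeneous version with probability at least $\gamma_0$ times its weight;*

*(b) if $Q$ has no solution, every $\sigma$ violates $\mathcal L$ with probability at least $\gamma_0$;*

*(c) if $Q$ has a solution, there is a linear combination $P^*$ of principal minors such that $\sigma^*(\lambda,\xi)=\mathrm{Tr}(\lambda P^*(\xi))$ violates $\mathcal L$ with probability at most $\eta$;*

*(d) each slot, conditioned on being nonempty, is uniform on $Z$, and the action of $\mathbb F^*$ on the slots lifts to a measure-preserving action on the sample space of $\mathcal L$.*

Fix a small rational constant $\theta\le1/100$. Introduce a variable $o$, intended to be zero, and put it in all empty slots. We use three families of weighted equations.

1. *Core equations, of total weight 1.* Choose $\lambda,\lambda'\in\mathbb F$, $\xi\in\mathbb F^{r\times r}$ and $y,y'\in\mathbb F^r$ uniformly. The variables
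$$(\lambda,\ \xi+\lambda'yy'^\top),\qquad(\lambda',\ \xi+\lambda yy'^\top),\qquad(\lambda+\lambda',\ \xi)$$
must sum to zero.

2. *Null equations, of total weight $\theta$.* For uniform $z\in Z$, take $(o,z,z;0)$.

3. *Tree equations.* For each outcome $e$ of $\mathcal L$, take a complete binary tree of depth $\ell$ whose leaves are its slots. Place $o$ at the root and a new variable at every other internal node. Each internal node and its two children must sum to zero, except that at the root they must sum to the right-hand side of $e$. The equation of a node at depth $j$ has weight $\mathcal L(e)\,\theta^{\ell+1-j}/R$.

The total weight lies between 1 and 2. Normalize it, and put the three variables of each equation in random order. This gives a parity system $\mu$ on a set $V$. Let $\mu_1$ be the distribution of its first variable.

**Lemma 10** *Let $w_0=\theta^{\ell+1}/R$ and $\gamma=w_0\gamma_0/4R$. Let $\sigma:V\to\mathbb F_2$ satisfy $\sigma(o)=0$.*

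*(a) $\sigma$ violates the homogeneous version of $\mu$ with probability at least $\gamma\,\mu_1(\sigma=1)$.*

*(b) If $Q$ has no solution, $\sigma$ violates $\mu$ with probability at least $\gamma$.*

*(c) If $Q$ has a solution, $\sigma^*$ extends to $V$ with $\sigma^*(o)=0$ and violates $\mu$ with probability at most $\eta$.*

**Proof:** Let $\varepsilon$ be the violation probability in (a) or (b). The outcomes $e$ whose tree contains a violated equation have probability at most $2\varepsilon/w_0$. Every other $e$ is satisfied. This proves (b).

In (a), it follows that $\sigma$ has weight at most $2\varepsilon/(w_0\gamma_0)$ on $Z$. A tree can contain a nonzero variable only if it has a violated equation or a nonzero leaf. So in each of the three families, a random equation contains a nonzero variable with probability at most
$$\frac{2\varepsilon}{w_0}+\frac{2R\varepsilon}{w_0\gamma_0}\le\frac\varepsilon\gamma.$$

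For (c), give each new variable the sum of the leaves below it. Every minor is affine along a line with a rank-one direction. So $P^*(\xi+\lambda yy'^\top)=P^*(\xi)+\lambda c$ for some $c$ independent of $\lambda$. In characteristic two, this makes every core equation hold. Only the root equations of violated outcomes $e$ can fail. ■

Since $\theta$ is constant and $\ell=\log_2R$, we have $\gamma\ge K\eta\,r^{-O(1)}$, with an exponent independent of $C$. Choosing $C$ large enough gives
$$\eta/\gamma=o(1),\qquad1/\gamma\le\mathrm{polylog}\,n_0.\tag{5.1}$$

To allow Fourier analysis, we mix in a few degenerate equations. The *chart* of $e=(u,v,w;b)$ is the map $\omega_e:\mathbb F_2^2\to V$ sending $00,10,01,11$ to $o,u,v,w$. Let $\tau_e(11)=b$, and let $\tau_e$ be zero elsewhere.

Define $\nu$ by drawing $e\sim\mu$ and uniform $a^1,a^2,a^3\in\mathbb F_2^2$ with sum zero, and returning
$$\big(\omega_e(a^1),\omega_e(a^2),\omega_e(a^3);\ \tau_e(a^1)+\tau_e(a^2)+\tau_e(a^3)\big).$$
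When $\sigma(o)=0$, the assignment $\sigma$ satisfies $e$ exactly when $\sigma\circ\omega_e+\tau_e$ is linear. In that case it satisfies all these equations too.

Let $\mu'=(1-\theta^2)\mu+\theta^2\nu$, with marginal $\mu_1'$. This system is symmetric in its three variables, and $\sigma^*$ violates it with probability at most $\eta$.

**Lemma 11 (Mixing pairs)** *For $(u,v,w;b)\sim\mu'$ and all real functions $f,g$ on $V$,*
$$|\mathbb E[f(u)g(v)]-\mathbb Ef\,\mathbb Eg|\le6\sqrt\theta\,\|f\|_2\|g\|_2,$$
*where means and norms are taken under $\mu_1'$.*

**Proof:** Any two variables of a core equation form a step of a random walk on the additive group $Z$, with uniform start and increment $(c,c\,yy'^\top)$ for uniform $c\in\mathbb F$. The character indexed by $(\alpha,\Xi)\ne0$ has eigenvalue $\Pr[y^\top\Xi y'=\alpha]\le2/q\le\theta$.

Call the following occurrences *tails*: the two $z$'s of a null equation, the two children in a tree equation, and all three variables of an equation from $\nu$. Among any two occurrences in a non-core equation, at least one is a tail.

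Under $\mu$, tails make up at most a $\theta$ fraction of the weight of each variable:

- A new tree variable has $\theta$ times as much weight as a child as it has as a parent.
- The variable $o$ has tail weight at most $\theta^2$, and other weight at least $\theta$.
- By Lemma 9(d), each $z\in Z$ has tail weight at most $(2\theta+\theta^2)/|Z|$, and core weight $3/|Z|$.

The marginal of $\nu$ is $\frac34\mu_1+\frac14\delta_o$. This is at most $(2/\theta)\mu_1$, because $\mu_1(o)\ge\theta/6$. Also $\mu_1'\ge\frac34\mu_1$. So under $\mu'$, every variable $z\in V$ satisfies
$$\Pr[u=z\text{ and this occurrence is a tail}]\le3\theta\mu_1(z)\le4\theta\mu_1'(z).\tag{5.2}$$

We may assume that $f,g$ have mean zero and norm one. By (5.2) and Cauchy–Schwarz, the non-core equations contribute at most $2\sqrt{4\theta}$ to $|\mathbb Ef(u)g(v)|$. Their total probability $\beta$ satisfies $\frac23\beta\le4\theta$.

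Since $f$ has mean zero, $(1-\beta)|\mathbb E_Zf|\le\sqrt\beta$. Also $(1-\beta)\mathbb E_Zf^2\le1$, and the same bounds hold for $g$. The core equations therefore contribute at most $\beta/(1-\beta)+\theta\le13\theta$. Finally, $4\sqrt\theta+13\theta\le6\sqrt\theta$. ■

### 5.2 Summing Many Equations

Draw $T$ independent equations from $\mu'$. Let $\mathbf u^1,\mathbf u^2,\mathbf u^3\in V^T$ list their first, second and third variables, and let $\mathbf b$ be the sum of their right-hand sides. The variables of our final system are the *multisets* of size $T$. A function on these variables is thus a symmetric function on $V^T$.

In the *decoupled* experiment with parameter $T_0$, the last $T_0$ entries of all three lists are redrawn independently from $\mu_1'$. We show that a constant $T_0$ already makes the lists nearly independent, and then that redrawing these entries has little effect.

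**Lemma 12** *For symmetric $f_1,f_2,f_3:V^T\to[-1,1]$, the decoupled experiment satisfies*
$$\Big|\mathbb E\prod_if_i(\mathbf u^i)-\prod_i\mathbb Ef_i\Big|\le30\sqrt\theta+4T_0^{-1/3}.$$

**Proof:** Reveal the first $T-T_0$ equations one at a time. Let $M_i(j)$ be the conditional expectation of $f_i(\mathbf u^i)$ after $j$ steps. We must compare $\mathbb E\prod_iM_i(T-T_0)$ with $\prod_iM_i(0)$.

Condition on the first $j<T-T_0$ steps. The increment $\Delta_i=M_i(j+1)-M_i(j)$ is a mean-zero function of the $i$th variable of the next equation. Let $v_i(j)$ be its conditional variance. Orthogonality of martingale increments gives $\sum_j\mathbb Ev_i(j)\le1$.

The centered projections of $f_i$ onto its $T-j$ unrevealed coordinates are orthogonal. By symmetry they have equal norms. Hence $v_i(j)\le1/T_0$.

The expected change in $\prod_iM_i$ consists of three terms like $M_3\,\mathbb E[\Delta_1\Delta_2]$, and the term $\mathbb E[\Delta_1\Delta_2\Delta_3]$. By Lemma 11, the first of these is at most $6\sqrt\theta\,(v_1+v_2)/2$ in absolute value. Over all steps, the three pair terms contribute at most $18\sqrt\theta$.

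For the last term, let $\rho=T_0^{-1/3}$ and $\Delta_i^+=|\Delta_i|\,\mathbf 1[|\Delta_i|>\rho]$. Since $|\Delta_3|\le2$,
$$|\Delta_1\Delta_2\Delta_3|\le\rho|\Delta_2\Delta_3|+\rho|\Delta_1\Delta_3|+2\Delta_1^+\Delta_2^+.$$
The first two summands contribute at most $2\rho$ over all steps. As $\mathbb E\Delta_i^+\le v_i/\rho$, Lemma 11 gives
$$\mathbb E[\Delta_1^+\Delta_2^+]\le6\sqrt\theta\sqrt{v_1v_2}+v_1v_2/\rho^2.$$
So the third summand contributes at most $12\sqrt\theta+2/(\rho^2T_0)=12\sqrt\theta+2\rho$. ■

For the next lemma, fix $0<\kappa<1$, an integer $m\ge m_0:=\lceil4\kappa^{-7}/\gamma\rceil$, and a symmetric $f:V^{m+1}\to[-1,1]$. Draw $e_1,\dots,e_{m+1}$ independently from $\mu$, with associated maps $\omega_j,\tau_j$. Define
$$F(a_1,\dots,a_{m+1})=f\big(\omega_1(a_1),\dots,\omega_{m+1}(a_{m+1})\big)\,(-1)^{\sum_j\tau_j(a_j)}.$$
For $\alpha\in(\mathbb F_2^2)^m$ and any $u\in V$, define
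$$c_\alpha(u)=\mathbb E_{a\in(\mathbb F_2^2)^m}\Big[f\big(\omega_1(a_1),\dots,\omega_m(a_m),u\big)\,(-1)^{\alpha\cdot a+\sum_{j\le m}\tau_j(a_j)}\Big].$$
The functions $c_\alpha$ do not depend on $e_{m+1}$.

**Lemma 13** *(a) For the homogeneous version of $\mu$, and an independent $u\sim\mu_1'$, we have $\mathbb E\max_\alpha|c_\alpha(u)-c_\alpha(o)|\le19\kappa$.*

*(b) For $\mu$ itself, if $Q$ has no solution, we have $\mathbb E\|\hat F\|_\infty\le13\kappa$.*

**Proof:** The first part of the argument applies to both versions. By Parseval, at most $\kappa^{-2}$ Fourier coefficients of $F$ exceed $\kappa$ in absolute value. Call a coordinate $j\in[m+1]$ *bad* if two of the corresponding characters differ in coordinate $j$ only. At most $\kappa^{-4}$ coordinates are bad.

Let $\beta$ be the probability that coordinate $m+1$ is bad, given $e_1,\dots,e_m$. By the symmetry of $f$, we have $\mathbb E\beta\le\kappa^{-4}/m$.

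Suppose that coordinate $m+1$ is not bad, and fix $\alpha$. The four Fourier coefficients of $a\mapsto c_\alpha(\omega_{m+1}(a))(-1)^{\tau_{m+1}(a)}$ are the values $\hat F(\alpha,\cdot)$. At most one exceeds $\kappa$ in absolute value. So there are a real number $A$ and a linear $\chi:\mathbb F_2^2\to\mathbb F_2$ with
$$\big|c_\alpha(\omega_{m+1}(a))-A(-1)^{\chi(a)+\tau_{m+1}(a)}\big|\le3\kappa\quad\text{for all }a\in\mathbb F_2^2.\tag{5.3}$$

Call $\alpha$ *heavy* if $|c_\alpha(o)|>6\kappa$. By Parseval, at most $\kappa^{-2}$ are heavy. Each heavy $\alpha$ defines an assignment on all of $V$:
$$\sigma_\alpha(u)=\mathbf 1[c_\alpha(u)c_\alpha(o)<0].$$
For heavy $\alpha$, (5.3) forces $|A|>3\kappa$. Hence $\sigma_\alpha\circ\omega_{m+1}=\chi+\tau_{m+1}$, so $\sigma_\alpha$ satisfies $e_{m+1}$. But $\sigma_\alpha$ was defined without reference to $e_{m+1}$. It therefore violates at most a $\beta$ fraction of the whole system, and it has $\sigma_\alpha(o)=0$.

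For (a), note that $\mu_1'$ is a mixture of $\mu_1$ and the point mass at $o$. So it suffices to let $u$ be the first variable of $e_{m+1}$. By Lemma 10(a), each heavy $\alpha$ has $\Pr_u[\sigma_\alpha(u)=1]\le\beta/\gamma$. Outside an event of probability
$$(1+\kappa^{-2}/\gamma)\,\mathbb E\beta\le\kappa/2,$$
coordinate $m+1$ is not bad and $\sigma_\alpha(u)=0$ for every heavy $\alpha$. Then (5.3) bounds $|c_\alpha(u)-c_\alpha(o)|$ by $6\kappa$ for heavy $\alpha$, and by $18\kappa$ for the others. The difference is always at most 2, which proves (a).

For (b), Lemma 10(b) shows that a heavy $\alpha$ can exist only if $\beta\ge\gamma$. Outside an event of probability $(1+1/\gamma)\mathbb E\beta\le\kappa$, no $\alpha$ is heavy and coordinate $m+1$ is not bad. Then (5.3) gives $|c_\alpha(\omega_{m+1}(a))|\le12\kappa$ for all $\alpha$ and $a$, so $\|\hat F\|_\infty\le12\kappa$. ■

### 5.3 Putting the Pieces Together

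**Proof of Theorem 3:** Choose constants $\theta$, $T_0$ and $\kappa$ so that each of $30\sqrt\theta$, $4T_0^{-1/3}$ and $120T_0\kappa$ is at most $\epsilon/3$. Let
$$T=T_0+\lceil2(m_0+1)/\theta^2\rceil=O(1/\gamma).$$
By Chebyshev's inequality, more than $m_0$ of the first $T-T_0$ equations come from $\nu$, except with probability $\kappa/2$.

We will use a standard bound. If $F_1,F_2,F_3$ are real functions on a binary vector space and $|F_2|,|F_3|\le1$, then
$$\big|\mathbb E_{a,a'}F_1(a)F_2(a')F_3(a+a')\big|=\Big|\sum_\alpha\hat F_1(\alpha)\hat F_2(\alpha)\hat F_3(\alpha)\Big|\le\|\hat F_1\|_\infty.\tag{5.4}$$

*Part (a).* Start from either the original or the decoupled experiment. Replace the last $T_0$ entries of each list by $o$, one entry at a time. Both experiments end in the same distribution. We claim that each replacement changes $\mathbb E\prod_if_i(\mathbf u^i)$ by at most $20\kappa$.

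Say that we replace an entry $u$ of the first list. Condition on everything except the vectors $a^1,a^2,a^3$ of those equations among the first $T-T_0$ that come from $\nu$. Let $m$ be the number of these equations. Fixing its other entries makes $f_1$ a symmetric function $f$ of these $m$ entries and of $u$. By (5.4), the conditional change is at most $\max_\alpha|c_\alpha(u)-c_\alpha(o)|$, with all $\tau_j$ taken to be zero.

This bound involves only $f$, the $m$ charts and $u$. Given the positions of the equations from $\nu$, these are independent, the charts come from $\mu$, and $u\sim\mu_1'$. By Lemma 13(a), the expected change is at most $19\kappa+2\cdot\kappa/2$, as claimed.

The two experiments thus differ by at most $6T_0\cdot20\kappa$. Together with Lemma 12, this proves (a).

*Part (b).* Condition in the same way. Up to a fixed sign, $(-1)^{\mathbf b}$ is the product of three factors $(-1)^{\sum_j\tau_j(a_j^i)}$, one for each list. Absorb these into the three functions. Then (5.4) and Lemma 13(b) give $|\Lambda|\le14\kappa\le\epsilon$.

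*Part (c).* Give each multiset the sum of the values of $\sigma^*$ on its elements. This violates at most a $T\eta=O(\eta/\gamma)$ fraction of the equations, which is $o(1)$ by (5.1).

By Lemma 9(d), the action of $\mathbb F^*$ extends to the tree variables, fixes $o$, and preserves $\mu_1'$. It therefore acts on multisets and preserves their distribution. Under $\sigma^*$, every multiset $u$ has a value of the form $\sum_j\mathrm{Tr}(\lambda_jP^*(\xi_j))$, and acting by $a$ multiplies each $\lambda_j$ by $a$. So $\sigma^*(au)$ is $\mathbb F_2$-linear in $a$. Identify $\mathbb F_2^s$ with a subspace of $\mathbb F$, and let $\pi_a$ be the action of $a$.

Finally, $r$ and $T$ are polylogarithmic in $n_0$. So the system has quasi-polynomial size, and its probabilities have a quasi-polynomial common denominator. Replace each multiset by a number of copies proportional to its probability, and let each equation use independent random copies. The marginals become uniform, and the permutations lift to the copies. Averaging a function over copies shows that (a) and (b) are preserved, and (c) is immediate. ■

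## 6 Conclusions and Open Questions

Agreement between a local objective and the error, to any constant accuracy, does not by itself make clustering tractable. For polynomial profiles, the additional ingredient needed is exactly a pairwise signal, of the kind that distances supply in [BBG09].

Can the reduction in Theorem 3 be made polynomial? Our equations in Lemma 9 have superconstant length, and this forces us to sum a superconstant number of equations later. It would also be interesting to extend the dichotomy to a growing number of clusters, or to clusters of unequal sizes.

The question of [BBG13] about sparsest cut remains open. That objective is pairwise, but the $(c,\epsilon)$-property gives far less control over its values than Theorem 4 uses.

## A Appendix

We prove Lemma 9. We first treat assignments that are already polynomials of low degree. The parameters are those of Section 5.1, and $\gamma_1=K\eta/8r$. Note that $K\eta\le1$.

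**Lemma 14** *In time $2^{\mathrm{poly}(r)}$ we can construct a distribution on equations $\sum_{j=1}^4c_jP(\xi_j)=b$ over $\mathbb F$, for an unknown polynomial $P$ on $\mathbb F^{r\times r}$ of total degree at most $r$, such that:*

*(a) every nonzero $P$ violates the homogeneous version with probability at least $\gamma_1$;*

*(b) if $Q$ has no solution, every $P$ violates the system with probability at least $\gamma_1$;*

*(c) if $Q$ has a solution, some linear combination $P^*$ of principal minors violates it with probability at most $\eta$.*

Here the empty minor, equal to 1, counts as a principal minor.

**Proof:** Put $f(z)=P(\mathrm{diag}\,z)$. Using binary expansions, identify $\{0,1\}^r$ with the pairs $(j,i)$ of integers in $[0,2M)$. Let
$$\Gamma(X,Y)=\sum_{j,i}f(j,i)X^jY^i.$$
If $g$ is an affine function of one variable and $p\ne1$, then $g(0)+pg(1)=(1+p)\,g(p/(1+p))$. Also, $p\ne1$ implies $p^{2^i}\ne1$ for all $i$.

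Suppose that $f$ is affine in each variable and that $p,p'\ne1$. Applying this formula bit by bit expresses $\Gamma(p,p')$ as a known scalar times one value of $P$. The same holds for each coefficient $[X^j]\Gamma(X,p')$. In the tests below, these symbols stand for those single-value expressions.

Index the columns of $H$ by $0,\dots,M-1$ and its rows by $1,2,\dots$, and set
$$\varphi(X,Y)=1+\sum_iY^i\Big(X^M+\sum_jH_{ij}X^{M-1-j}\Big).$$
Perform one of the following four tests, each with probability $1/4$. All choices are uniform, with $p,p'\in\mathbb F\setminus\{1\}$, and $\oplus$ denotes a block-diagonal sum.

1. Choose $j\in[r]$, a diagonal matrix $D$ of order $j-1$, a scalar $a$, vectors $y,y'\in\mathbb F^{r-j}$, and a matrix $\Sigma$ of order $r-j$. Require
$$P\left(D\oplus\begin{pmatrix}a&ay'^\top\\y&\Sigma+yy'^\top\end{pmatrix}\right)=P\big(D\oplus0\oplus(\Sigma+yy'^\top)\big)+aP(D\oplus1\oplus\Sigma)+aP(D\oplus0\oplus\Sigma).$$
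2. Require $\Gamma(p,p')=\varphi(p,p')\Gamma(p,0)$.
3. Require $[X^{M-1}]\Gamma(X,p')+[X^{M-1}]\Gamma(X,0)=\sum_ih_ip'^{\,i}$.
4. Choose $0\le j<M$ and require $[X^j]\Gamma(X,0)=0$.

Only test 3 has a nonzero constant term.

For (c), take the solution $e$ from Lemma 7(c), and write $e(X)=\sum_je_jX^j$. Choose the multi-affine $f(z)=\sum_If_I\prod_{i\in I}z_i$ for which $\Gamma=e(X)\varphi$. Let $P^*(\xi)=\sum_If_I\det\xi_{I,I}$.

Every principal minor passes test 1. If $j\notin I$, the last two terms cancel. If $j\in I$, the identity is the Schur complement formula. Tests 2 and 3 hold because $\varphi(X,0)=1$ and
$$[X^{M-1}]\,e(X)\varphi(X,Y)=e_{M-1}+\sum_i(He)_iY^i.\tag{A.1}$$
Test 4 fails with probability $\eta$.

For (a) and (b), suppose that $P$ fails with probability less than $\gamma_1\le1/8r$. Test 1 checks $r$ polynomial identities, each of degree at most $2r$. Tests 2 and 3 check identities of degree at most $6M$, and $q=4M^2$. By the Schwartz–Zippel lemma, a false identity is detected with probability at least $1/2$.

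So all identities in test 1 hold. Taking $y=y'=0$ and $\Sigma$ diagonal shows that $f$ is multi-affine. Tests 2 and 3 therefore have their intended meaning, and their identities hold as well.

Thus $\Gamma=e(X)\varphi$, where $e(X)=\Gamma(X,0)$. Since $\varphi$ has degree $M$ in $X$, we have $\deg e<M$. By (A.1), $He=h$ in case (b), and $He=0$ in case (a). By test 4, $e$ has weight less than $K\eta$.

In case (b), apply to $e$ an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1. The result contradicts Lemma 7(b).

In case (a), every $\mathbb F_2$-component of $e$ vanishes by Lemma 7(a). So $f=0$, and $P$ vanishes on diagonal matrices. We show by downward induction on $j$ that $P(D\oplus\xi)=0$ for every diagonal $D$ of order $j-1$ and every $\xi$. The case $j=r$ is done. For smaller $j$, test 1 and the induction hypothesis give the claim whenever $\xi_{11}\ne0$. It extends to $\xi_{11}=0$ because $\deg P<q-1$. The case $j=1$ says that $P=0$. ■

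We use two published tests.

- *Linearity* [BCH+96]. The relative distance from $g:\mathbb F_2^r\to\mathbb F_2$ to the nearest linear function is at most $\Pr[g(\lambda)+g(\lambda')\ne g(\lambda+\lambda')]$.

- *Low degree* [ALM+98, FS95]. There are absolute constants $\delta_0\in(0,1)$ and $C_0$ with the following property. Let $q\ge C_0r^3$, let $P_0:\mathbb F^N\to\mathbb F$, and let $g_{\xi,\zeta}$ be univariate polynomials of degree at most $r$. If $\Pr_{\xi,\zeta,x}[P_0(\xi+x\zeta)\ne g_{\xi,\zeta}(x)]\le\delta\le\delta_0$, then $P_0$ is within relative distance $2\delta$ of a polynomial of total degree at most $r$.

**Proof of Lemma 9:** Fix distinct nonzero $x_0,\dots,x_r\in\mathbb F$, with Lagrange polynomials $L_0,\dots,L_r$. Choose scalars $\lambda,\lambda',x$ and matrices $\xi,\zeta$ uniformly, and choose an equation from Lemma 14. The distribution $\mathcal L$ returns one of the following, each with probability $1/3$:
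$$\sigma(\lambda,\xi)+\sigma(\lambda',\xi)+\sigma(\lambda+\lambda',\xi)=0,$$
$$\sigma(\lambda,\xi+x\zeta)+\sum_i\sigma(\lambda L_i(x),\xi+x_i\zeta)=0,$$
$$\sum_j\sum_i\sigma(\lambda c_jL_i(0),\xi_j+x_i\zeta)=\mathrm{Tr}(\lambda b).$$
A term is omitted when the coefficient of $\lambda$ in it is zero. There are at most $R$ terms. Within each type of equation, a retained term is uniform on $Z$. The group $\mathbb F^*$ acts by scaling $\lambda$ and $\lambda'$. This proves (d), and (c) follows from Lemma 14(c) by interpolation.

Let $\gamma_0=\delta_0\gamma_1/36R^2$. For (a) and (b), we may assume that the violation probability $\varepsilon$ is less than $\gamma_0$. Apply the linearity test for each $\xi$. It gives a function $P_0$ such that $\sigma$ is within distance $3\varepsilon$ of $\sigma_0(\lambda,\xi)=\mathrm{Tr}(\lambda P_0(\xi))$.

Then $\sigma_0$ violates each of the last two types of equation with probability at most $3\varepsilon+3R\varepsilon\le6R\varepsilon$. A false equation over $\mathbb F$ gives a false trace equation for half of all $\lambda$. So $P_0$ violates each of the two underlying types of equation over $\mathbb F$ with probability at most $12R\varepsilon\le\delta_0$.

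By the low-degree test, $P_0$ is within distance $24R\varepsilon$ of a polynomial $P$ of degree at most $r$. Replacing $P_0$ by $P$ in the third type of equation shows that $P$ violates the system of Lemma 14 with probability at most
$$12R\varepsilon+24R^2\varepsilon\le36R^2\varepsilon<\gamma_1.$$
In case (b), this contradicts Lemma 14(b). In case (a), Lemma 14(a) gives $P=0$. Hence $\sigma$ has weight at most $3\varepsilon+24R\varepsilon\le\varepsilon/\gamma_0$, as required. ■
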